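# A HIERARCHY OF LIMIT LAWS FOR THE INDUCTIVE MEAN ON PHYLOGENETIC TREE SPACE

Claude

*Autonomous unpublished manuscript*

### Abstract

We find the asymptotic distribution of the inductive mean of an i.i.d. sample from the Billera–Holmes–Vogtmann space of trees with $m$ leaves. We assume that the variance is finite and that the barycenter is an interior point of the support. The barycenter may lie in any stratum. The error splits into groups of coordinates of orders $n^{-1/2},n^{-3/4},n^{-7/8},\dots$ and a last group of order $n^{-1}$, some of which may be empty, and we identify their joint limit law. For suitable distributions the rates $n^{-1+2^{-j}}$, $1\le j\le m-3$, all occur together. The small coordinates alter the law of the large ones, and produce chi distributions with a fractional number of degrees of freedom.

*Keywords:* Limit theorem; tree space; inductive mean; stickiness; Bessel process; averaging

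2020 Mathematics Subject Classification: Primary 60F05; Secondary 62R20; 62L20; 92B10

### 1. Introduction

Samples of phylogenetic trees are often averaged in the space $\mathcal T_m$ of Billera, Holmes and Vogtmann [5]. A *split* of $\{1,\dots,m\}$, $m\ge4$, is a partition into two sides with at least two elements each. Two splits are *compatible* if a side of one is disjoint from a side of the other. A *tree* is a vector of nonnegative edge lengths, indexed by splits, whose support is pairwise compatible. The trees form a union $\mathcal T_m$ of orthants of dimension $m-3$, and its length metric $d$ is CAT(0), that is, of global nonpositive curvature. The origin is the star tree, and $\mathcal T_4$ is the tripod.

Let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) random trees of finite variance. Their barycenter $b$ minimizes $z\mapsto \mathrm E\,d^2(z,X)$. Their inductive means are
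$$\vec X_1=X_1,\qquad \vec X_{n}=\gamma_{\vec X_{n-1},X_{n}}(1/n),\tag{1}$$
where $\gamma_{x,z}\colon[0,1]\to\mathcal T_m$ is the geodesic from $x$ to $z$. Sturm [21] proved that $\mathrm E\,d^2(\vec X_n,b)\le \mathrm E\,d^2(X,b)/n$, and (1) has become a standard algorithm for averaging trees [1], [17].

Basrak [4] studied the fluctuations of $\vec X_n$ on the tripod and on binary metric trees. He found three regimes: a normal limit at rate $n^{-1/2}$, a half-normal limit at the same rate, and tightness at rate $n^{-1}$. In the last regime he obtained a limit on the tripod under irreducibility and aperiodicity assumptions.

The subsequent distribution theory concerns a different estimator, the barycenter of the empirical measure. It covers open books [10], planar cones [11], tree and orthant spaces [2], [3], and stratified spaces [16]. For the inductive mean there are strong laws and concentration bounds (see [9], [19] and the references there). It is also known that the algorithm can leave the stratum of $b$ infinitely often [15, Theorem 2.17]. These results do not give its limit law at a singular point of $\mathcal T_m$, $m\ge5$.

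We determine this law for every $m$ and every position of $b$, assuming that $b$ is an interior point of the support of $X$. The two rates in [4] turn out to be the ends of the scale
$$n^{-1/2},\quad n^{-3/4},\quad n^{-7/8},\quad\dots,\quad n^{-1}.$$
Theorem 1 assigns one of these rates to each of $m-3$ coordinates and gives their joint limit. The intermediate rates belong to the phase boundaries, where certain first moments balance. Theorem 2 shows that all $m-3$ coordinates can have different rates.

Here is the heuristic picture. On a phase boundary, the rescaled error $S_n=n\log_b\vec X_n$ diffuses along a ray to a distance $r\asymp n^{1/2}$. Negative curvature pulls it towards the ray with a force proportional to $y/r$, where $y$ is the transversal displacement, so $y\asymp r^{1/2}$. The transversal motion takes place in smaller tree spaces, where it can again be on a phase boundary, and the picture repeats. Moreover, exactly half of the effective transversal variance is returned to the radial motion as a Bessel drift. The levels therefore contribute to the limit at rate $n^{-1/2}$ with weights $1,\frac12,\frac14,\dots$.

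We take from [4] the idea of treating $S_n$ as a random walk for a nonassociative addition. Our transversal coordinate is the limit logarithm of [2] and [16], and it is also iterated in [16]. Drift induced by transversal noise is familiar near smooth manifolds from Katzenberger [13]. Gaussian limits for nonsmooth stochastic approximation along an active manifold are proved in [8]. The exponents $2^{-j}$ have a deterministic analogue in the error bounds for matrix inequalities in [20].

Section 2 contains the geometry and treats the rate $n^{-1}$. Section 3 defines the coordinates and proves the averaging principle behind the factor one half. The limit theorems are in Section 4.

In practice, short edges in the output of (1) are often discarded as artefacts [15]. Theorem 2 shows how persistent such edges can be. The barycenter may be the star tree while $\vec X_n$ has one fixed binary topology with probability tending to 1.

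### 2. Auxiliary results on cones

We use standard CAT(0) geometry from [6] and [21]. The letters $c$ and $K$ denote positive constants which may change from line to line.

By a *cone* we mean a finite product of a Euclidean space and tree spaces. On a cone put $|x|=d(0,x)$ and
$$\langle x,z\rangle=\tfrac12\big(|x|^2+|z|^2-d^2(x,z)\big)=|x||z|\cos\angle(x,z).$$
The function $\langle\cdot,z\rangle$ is $|z|$-Lipschitz. Points at angle $\pi$ are called *antipodal*.

Let $x+z$ be twice the midpoint of $x$ and $z$. On the tripod this is the addition of [4]. The rays through $x$ and $z$ span a flat sector, or a line if they are antipodal, and $x+z$ is the vector sum there. Hence $\gamma_{x,z}(t)=(1-t)x+tz$, and $(x+sz)+tz=x+(s+t)z$ for $s,t\ge0$. Addition acts factor by factor on products, and
$$\begin{gathered}|x+z|^2=|x|^2+2\langle x,z\rangle+|z|^2,\qquad d(x+z,x)=|z|,\\ d(x+z,v+z)\le d(x,v),\qquad \langle x+z,v\rangle\ge\langle x,v\rangle+\langle z,v\rangle.\end{gathered}\tag{2}$$
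The two inequalities follow from convexity of the metric and the CAT(0) inequality.

Let $M$ be a tree space and let $b\in M$ have $k$ edges. The tangent cone at $b$ is
$$T_b=\mathbb R^k\times\prod_v\mathcal T_{\deg v},\tag{3}$$
where $v$ runs over the vertices of $b$ of degree at least 4 (see [5], [15, Section 3.2]). The map $\log_b\colon M\to T_b$ is 1-Lipschitz and $|\log_bx|=d(b,x)$. For some $\rho\in(0,1]$ it is an isometry between the closed balls of radius $\rho$ about $b$ and $0$. We identify these balls.

For $X\in M$ put $\xi=\log_bX$, $\zeta=1+|\xi|$, and
$$R(y)=\tfrac12\big(d^2(y,X)-d^2(y,\xi)\big),\qquad |y|\le\rho/2.$$
The first distance is taken in $M$ and the second in $T_b$.

**Lemma 1.** *The following hold, with $K$ independent of $X$.*

(i) *$R(0)=0$, $|R(y)-R(z)|\le K\zeta(|y|+|z|)\,d(y,z)$, and $R-\langle\cdot,\xi\rangle$ is convex.*

(ii) *As $t\downarrow0$, $t^{-2}R(ty)$ converges locally uniformly on $T_b$ to a 2-homogeneous function $Q(y)$.*

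(iii) *Let $C\subset T_b$ be the product of a subspace of $\mathbb R^k$ with a ray or $\{0\}$ in each other factor. Then $Q|_C$ is convex and has a $K\zeta$-Lipschitz gradient.*

*Proof.* (i) Up to a constant, $R-\langle\cdot,\xi\rangle$ equals $\frac12(d^2(\cdot,X)-|\cdot|^2)$. This is convex, since $|\cdot|^2$ has second derivative exactly 2 along unit speed geodesics.

Put $\lambda=\rho/(2\zeta)$, $p=\gamma_{y,X}(\lambda)$ and $p_0=\gamma_{b,X}(\lambda)=\lambda\xi$. Then $d(p,p_0)\le|y|$, so $|p|\le\rho$. We have $d^2(z,X)\le d^2(z,p)/\lambda+d^2(p,X)/(1-\lambda)$, with equality at $z=y$. Therefore
$$d^2(z,X)-d^2(y,X)\le\lambda^{-1}\big(d^2(z,p)-d^2(y,p)\big).\tag{4}$$
Reshetnyak's quadruple inequality gives
$$d^2(z,p)-d^2(y,p)\le d^2(z,p_0)-d^2(y,p_0)+2d(y,z)\,d(p,p_0).$$
Expanding the distances to $p_0=\lambda\xi$, we obtain
$$2(R(z)-R(y))\le(\lambda^{-1}-1)(|z|^2-|y|^2)+2\lambda^{-1}|y|\,d(y,z).$$
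The Lipschitz bound follows by symmetry.

(ii) The distance in tree space is a semialgebraic function of the edge lengths, by the formula in [18]. So $t^{-2}R(ty)$ is a bounded semialgebraic function of $t$, and has a limit at 0. Part (i) gives equicontinuity in $y$.

(iii) Every function $\langle\cdot,v\rangle$ is linear on $C$, so $R$ is convex on $C$ by (i). By (4), the function $z\mapsto d^2(z,X)-|z|^2/\lambda$ on $C$ has at each point an affine majorant which touches it there. It is therefore concave. Thus both $Q$ and $K\zeta|\cdot|^2-Q$ are convex on $C$, which implies the claim. ∎

The next lemma compares one step of (1) with addition in $T_b$. For $x\in M$ and real $r>0$ put
$$y=r\log_bx,\qquad y^+=(r+1)\log_b\gamma_{x,X}\Big(\frac1{r+1}\Big),\qquad y^\circ=y+\xi.$$

**Lemma 2.** (i) *We have $d(y^+,y^\circ)\le K\zeta\min\{1,d(x,b)\}$.*

(ii) *Write $T_b=V\times\bar V$ as a product of cones. Fix $X$, and let $x,r,t$ vary so that $t\to\infty$, $t/r\to0$ and $y/t\to v$. Then*
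$$\frac r{t^2}\big(|y_V^+|^2-|y_V^\circ|^2\big)\to-2\frac{\mathrm d}{\mathrm ds}Q(sv_V,v_{\bar V})\Big|_{s=1},$$
*provided the derivative exists. If $V$ is Euclidean and $\nabla_VQ(v)$ exists, then*
$$\frac rt\,(y_V^+-y_V^\circ)\to-\nabla_VQ(v).$$

*Proof.* (i) Let $D(s)$ be the distance between $\log_b\gamma_{x,X}(s)$ and $\gamma_{\log_bx,\xi}(s)$. Then $d(y^+,y^\circ)=D(s)/s$ at $s=1/(r+1)$. By convexity of the metric, both points are within $d(x,b)$ of $s\xi$, and within $s|\xi|$ of $(1-s)\log_bx$. So $D(s)\le2d(x,b)$ and $D(s)\le2s|\xi|$.

The second bound suffices if $d(x,b)>\rho/2$. Otherwise $\gamma_{x,X}$ stays in the ball of radius $\rho$ up to time $\lambda=\rho/(2\zeta)$. Then $D$ is convex on $[0,\lambda]$ with $D(0)=0$, and hence $D(s)\le2d(x,b)s/\lambda$ for all $s$.

(ii) The point $\gamma_{x,X}(1/(r+1))$ minimizes $r\,d^2(\cdot,x)+d^2(\cdot,X)$. After rescaling, this says that $y^+$ minimizes $J+G$ over $|z|\le(r+1)\rho/2$, where
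$$J(z)=\tfrac12|z|^2-\langle z,y\rangle-\langle z,\xi\rangle,\qquad G(z)=(r+1)R\Big(\frac z{r+1}\Big).$$
Write $J=J_V+J_{\bar V}$. By (2), $J_V$ has minimum $-\frac12|y_V^\circ|^2$, attained at $y_V^\circ$, and likewise for $\bar V$. Part (i) and Lemma 1(i) give
$$0\le J_V(y_V^+)+\tfrac12|y_V^\circ|^2\le J(y^+)-J(y^\circ)\le G(y^\circ)-G(y^+)=O(t^2/r^2).$$
The derivative of $s\mapsto J_V(sy_V^+)$ at $s=1$ is therefore
$$J_V(y_V^+)+\tfrac12|y_V^+|^2=\tfrac12\big(|y_V^+|^2-|y_V^\circ|^2\big)+O(t^2/r^2).$$
By minimality, its negative is a subgradient at $s=1$ of $\varphi(s)=G(sy_V^+,y_{\bar V}^+)$. This function is convex by Lemma 1(i), and $(r/t^2)\varphi(s)\to Q(sv_V,v_{\bar V})$ by Lemma 1(ii). Subgradients of convergent convex functions converge at points where the limit is differentiable. This proves the first claim.

For the second, apply the same argument to the convex function $e\mapsto G(y_V^++te,y_{\bar V}^+)$. It has subgradient $-t(y_V^+-y_V^\circ)$ at $e=0$. ∎

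Now take as base point a tree $u$ with $|u|=1$. Splitting off the radial direction in (3), write $T_u=\mathbb R\times M'$ and
$$\log_ux=(\langle x,u\rangle-1,\ x').$$
Put $\theta(x)=\angle(x,u)$, with $\theta(0)=\pi/2$. The flat sector spanned by $u$ and $x$ shows that $x\mapsto x'$ is positively homogeneous and $|x'|=|x|\sin\theta(x)$. So $x\mapsto(\langle x,u\rangle,x')$ preserves norms and is 1-Lipschitz.

If $r=\langle x,u\rangle>0$ and $\xi\in M$, then
$$x+\xi=(r+1)\gamma_{x/r,\xi}\Big(\frac1{r+1}\Big),\qquad r\log_u(x/r)=(0,x').$$
Thus Lemma 2 applies with $(u,x/r,\xi)$ in place of $(b,x,X)$. The $M'$-components of $y^+$ and $y^\circ$ are then $(x+\xi)'$ and $x'+\xi'$. In particular,
$$d\big((x+\xi)',x'+\xi'\big)\le K(1+|\xi|)\theta(x).\tag{5}$$
For $\theta(x)\ge\pi/4$ this holds because the left-hand side is at most $2|\xi|$.

Next put $\Delta(x,\xi)=\langle x,u\rangle\langle\xi,u\rangle+\langle x',\xi'\rangle-\langle x,\xi\rangle$. For small $\theta(x)$ we have $\Delta(x,\xi)=rR(0,x'/r)$. Consequently, for all $x$,
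$$0\le\Delta(x,\xi)\le K(1+|\xi|)\,|x|\,\theta(x)^2.\tag{6}$$

The following property of tree space creates the restoring force. Its proof uses the idea behind the geodesic criterion of Owen and Provan [18].

**Lemma 3.** *For each unit $u\in\mathcal T_m$ there is a nonempty open set $\Gamma\subset\mathcal T_m\setminus\{0\}$, invariant under dilations, whose points are antipodal to every $x$ with $\theta(x)$ small enough. Moreover, $u$ has at least two unit antipodes.*

*Proof.* Let $A$ be the set of splits of $u$, and fix $e=U|U^c\in A$. By compatibility, the inclusion-minimal sides of splits in $A$ are pairwise disjoint. So we can colour the leaves red and blue in such a way that every side of every split in $A$ contains both colours. The colour split $s$ is incompatible with all of $A$.

Order the leaves with the red ones first. Arrange that the first two are separated by $e$, and so are the last two. The initial segments of this order define the splits $B$ of a binary tree. Then $s\in B$, and every split in $B$ is incompatible with $e$.

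Let $\Gamma$ consist of the positive multiples of the unit trees $\xi$ with support $B$ such that
$$1-\xi_s^2<u_e^2/2,\qquad \min_{f\in B}\xi_f^2>\delta.$$
It is open, and nonempty for small $\delta>0$. Take such a $\xi$, and a unit tree $x$ so close to $u$ that $x_e^2>u_e^2/2$ and $\sum_{f\in A}x_f^2>1-\delta$. The supports of $x$ and $\xi$ are disjoint. We claim that $\sum_{f\in\sigma}(x_f^2+\xi_f^2)\le1$ for every compatible set $\sigma$.

- If $\sigma\cap B=\emptyset$ or $\sigma=B$, one of the two sums vanishes.
- If $\sigma$ meets $B$ and $s\notin\sigma$, then $e\notin\sigma$, and the total is at most $(1-x_e^2)+(1-\xi_s^2)<1$.
- If $s\in\sigma\ne B$, then $\sigma$ misses $A$ and at least one element of $B$. The total is at most $\delta+(1-\delta)$.

Hence $z\mapsto\sum_fz_f(x_f-\xi_f)$ is 1-Lipschitz on every orthant, and so on $\mathcal T_m$. It equals $1$ at $x$ and $-1$ at $\xi$. Thus $d(x,\xi)=2$.

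If $m\ge5$, then $\Gamma$ contains infinitely many unit trees. If $m=4$, the two other legs of the tripod give two antipodes. ∎

Call a random point $\xi$ of a cone *admissible* if $\mathrm E|\xi|^2<\infty$, the origin is an interior point of its support, and
$$g(x):=-\mathrm E\langle x,\xi\rangle\ge0\quad\text{for all }x.$$
Every component of an admissible point is admissible, and its Euclidean component has mean zero.

**Lemma 4.** *An admissible point $\xi$ of a tree space $M$ is of one of two types.*

(i) *(Sticky.) $g(x)\ge c|x|$ for all $x$.*

(ii) *(Critical.) There is a unique unit $u$ with $g(u)=0$, and $g(x)\ge c|x|\theta(x)^2$ for all $x$.*

*In case* (ii), *$\xi'$ is admissible in $M'$. Also, with positive probability $\xi\neq0$ and the function $Q$ formed at $u$ with $X=\xi$ satisfies $Q(0,y)=|\xi||y|^2/2$.*

*Proof.* If $g$ has no zero on the unit sphere, then (i) holds by compactness. Suppose that $g(u)=0$ with $|u|=1$, and put $g'(y)=-\mathrm E\langle y,\xi'\rangle$. Then
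$$g(x)=g'(x')+\mathrm E\,\Delta(x,\xi).\tag{7}$$
Choose $x$ near $u$ with $\log_ux=(0,y)$. By (6), $g'(y)\ge-K|y|^2$, so $g'\ge0$ by homogeneity. The map $x\mapsto x'$ is continuous and takes neighbourhoods of 0 onto neighbourhoods of 0. Thus $\xi'$ is admissible.

The event $\{\xi\in\Gamma\}$ has positive probability. On it, $\xi'=0$ and $\Delta(x,\xi)=|\xi|(|x|-\langle x,u\rangle)$ for small $\theta(x)$. This gives the formula for $Q$, and the lower bound on $g$ for small $\theta(x)$.

It remains to prove that $g(x)>0$ for every unit $x\ne u$, since compactness then extends the bound. If $\theta(x)<\pi$, then (2) gives $g(x)\ge g(x+su)$, and the latter is positive for large $s$. If $\theta(x)=\pi$, let $w\ne x$ be another unit antipode of $u$. Then $\Delta(x,w)=1-\langle x,w\rangle>0$. So $\Delta(x,\cdot)$ is positive on a nonempty open set invariant under dilations, and (7) gives $g(x)>0$. ∎

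For sticky steps, a synchronization argument replaces the irreducibility assumption of [4, Proposition 2].

**Proposition 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in a finite product of tree spaces, with every component admissible and sticky. Put $\Phi_0(w)=w$ and $\Phi_l(w)=\Phi_{l-1}(w)+\xi_l$. This Markov chain has a unique stationary law, and $\Phi_l(0)$ converges to it in distribution. For every $\Lambda$,*
$$\sup_{|w|\le\Lambda}d(\Phi_l(w),\Phi_l(0))\to0\quad\text{almost surely.}$$

*Proof.* By (2), $\mathrm E|w+\xi_1|^2\le|w|^2-c|w|+K$. Hence the Cesàro averages of the laws of $\Phi_l(w)$ are tight. The chain is Feller, so a stationary law exists. The maps $\Phi_l$ are 1-Lipschitz, so all the other claims follow once two trajectories driven by the same steps approach each other almost surely. It suffices to prove this in one factor.

Let $\nu$ be a limit of the Cesàro averages of the laws of the pair of trajectories. It is stationary for the pair. The distance never increases, so under $\nu$ it is almost surely constant in time. By continuity, adding a point of the support of $\xi_1$ maps $\operatorname{supp}\nu$ into itself and preserves the distance between the two coordinates. By repeating small steps, the same is true for adding any point.

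Suppose that a pair $(x,z)\in\operatorname{supp}\nu$ has distance $2a>0$. Adding an antipode of $x$ of length $|x|$ turns it into $(0,2av)$, with $|v|=1$. Let $w_1\ne w_2$ be unit antipodes of $v$. Adding $aw_1$ and then $aw_2$ gives $(a(w_1+w_2),0)$. This pair has distance less than $2a$, a contradiction.

So $\nu$ lives on the diagonal. The distance between the trajectories is monotone, and therefore tends to 0 almost surely. ∎

### 3. The cascade of a distribution

From now on $X$ is a random point of $\mathcal T_m$ with finite variance, and its barycenter $b$ is an interior point of its support. We construct a finite rooted tree of *nodes*, which we call the *cascade*.

The root $o$ has depth 0. It carries the cone $M_o'=T_b$ and the random point $\eta^o=\log_bX$. This point is admissible, since Lemma 1 gives
$$0\le \mathrm E\,d^2(y,X)-\mathrm E\,d^2(b,X)=-2\mathrm E\langle y,\eta^o\rangle+O(|y|^2).$$

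Suppose that a node $\alpha$ carries an admissible point $\eta^\alpha$ of a cone
$$M'_\alpha=H_\alpha\times\prod_\beta M_\beta,$$
with $H_\alpha$ Euclidean and the $M_\beta$ tree spaces. The indices $\beta$ are the children of $\alpha$. Denote the components of $\eta^\alpha$ by $\eta_H^\alpha$ and $\xi^\beta$, and put $g_\beta=-\mathrm E\langle\cdot,\xi^\beta\rangle$. By Lemma 4 each child is sticky or critical. A sticky node has no children. A critical node $\beta$ has a direction $u_\beta$, and we continue with $M_\beta'$ and $\eta^\beta=(\xi^\beta)'$.

We call the root and the critical nodes *parents*. Since $\dim M_\beta'=\dim M_\beta-1$, all depths are at most $m-3$.

For a critical node $\beta$ define, recursively from the bottom,
$$\sigma_\beta^2=\mathrm E\langle\xi^\beta,u_\beta\rangle^2>0,\qquad \kappa_\beta=\frac12\Big(\mathrm E|\eta_H^\beta|^2+\sum_{\gamma\text{ child of }\beta}A_\gamma\Big),\qquad A_\beta=\sigma_\beta^2+\kappa_\beta,\tag{8}$$
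where $A_\gamma=0$ for sticky $\gamma$.

For a parent $\alpha$, let $C_\alpha\subset M'_\alpha$ be the product of $H_\alpha$, the rays through $u_\beta$ for its critical children, and $\{0\}$ for its sticky children. We identify each ray with $[0,\infty)$. On $C_\alpha$ define $q_\alpha$ as follows:

- $q_o(y)=\mathrm E\,Q(y)$, with $Q$ formed at $b$ from $X$;
- $q_\alpha(y)=\mathrm E\,Q(0,y)$ for critical $\alpha$, with $Q$ formed at $u_\alpha$ from $\xi^\alpha$.

By Lemma 1, $q_\alpha$ is convex and 2-homogeneous, with Lipschitz gradient $\mathrm E\,\nabla Q$. By Lemma 4 it is strongly convex if $\alpha\ne o$.

Now put $y_k^o=S_k=k\log_b\vec X_k$. For a child $\beta$ of $\alpha$, let $x_k^\beta$ be the $M_\beta$-component of $y_k^\alpha$. If $\beta$ is critical, put $y_k^\beta=(x_k^\beta)'$ and $\theta_k^\beta=\theta(x_k^\beta)$. Also put $\theta_k^o=\min\{1,|S_k|/k\}$.

Let $\xi_k^\beta$ and $\eta_k^\alpha$ be the points obtained from $X_k$. Their norms are at most $\zeta_k=1+d(b,X_k)$. Lemma 2(i) and (5) give
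$$d\big(x^\beta_{k+1},\,x_k^\beta+\xi^\beta_{k+1}\big)\le\varepsilon_k^\beta\zeta_{k+1},\qquad \varepsilon_k^\beta=K\sum_{\alpha\text{ strict ancestor of }\beta}\theta_k^\alpha.\tag{9}$$
The numbers $\varepsilon_k^\beta$ are bounded, so $d(x_{k+1}^\beta,x_k^\beta)\le K\zeta_{k+1}$.

Write $\mathrm E_k$ for conditional expectation given $X_1,\dots,X_k$, and drop the index $\beta$. From (2) and (9),
$$\mathrm E_k|x_{k+1}|^2=|x_k|^2-2g(x_k)+\mathrm E|\xi|^2+O\big(\varepsilon_k(1+|x_k|)\big).\tag{10}$$
Since $|x+\xi|\le(|x+\xi|^2+|x|^2)/(2|x|)$, we also have, for $x_k\ne0$,
$$\mathrm E_k|x_{k+1}|\le|x_k|+\frac{K-g(x_k)}{|x_k|}+K\varepsilon_k.\tag{11}$$

We shall work on deterministic windows of $N$ consecutive steps. The window depends on $n$, and $N\to\infty$. For the rest of this section we relabel its times $0,\dots,N$ and write $\operatorname{Av}(f)=N^{-1}\sum_{k<N}f_k$. Limits of random quantities are in probability. We need two standard facts.

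**(L)** Let $F_k,a_k,b_k\ge0$ be adapted, with $\mathrm E_kF_{k+1}\le F_k+a_k-b_k$. If $F_0+\sum a_k$ is $O_P(c_N)$, or $o_P(c_N)$, then so are $\max F_k$ and $\sum b_k$. This follows from Lenglart's inequality [12, I.3.30] applied to $F_k+\sum_{i<k}b_i$.

**(M)** Let $D_k,f_k,\tilde f_k$ be adapted, with $|D_{k+1}|\le f_k\zeta_{k+1}+\tilde f_k\zeta_{k+1}^2$. If $\max f_k=o_P(\sqrt N)$ and $\max\tilde f_k=O_P(1)$, then
$$\max_{l\le N}\Big|\sum_{k<l}(D_{k+1}-\mathrm E_kD_{k+1})\Big|=o_P(N).$$
To see this, stop when $f$ or $\tilde f$ becomes too large, and split $D$ according to the two bounds. Doob's inequality handles the first part. It also handles the second on $\{\zeta_{k+1}\le a\}$, and the remainder has $L^1$ norm at most $KN\,\mathrm E[\zeta^2;\zeta>a]$.

The next proposition computes the average of the drift term in (10). It is the central step of the paper.

**Proposition 2.** *Let $\beta\ne o$. Suppose that on the window, for every $\delta>0$,*
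$$\max|x_k|=O_P(\sqrt N),\qquad\operatorname{Av}(\varepsilon|x|)=O_P(1),\qquad\operatorname{Av}\big((1+|x|)\mathbf 1_{\{\varepsilon>\delta\}}\big)\to0.\tag{12}$$
*Then $\operatorname{Av}(g(x))=O_P(1)$. Suppose in addition that either*

(a) *$\beta$ is sticky and $\max|x_k|=o_P(\sqrt N)$, or*

(b) *$\beta$ is critical and $|x_0|\theta_0=o_P(\sqrt N)$.*

*Then*
$$\operatorname{Av}(2g(x))\to \mathrm E|\xi^\beta|^2-A_\beta.$$
*In case* (b) *we also have $\max|x_k|\theta_k=o_P(\sqrt N)$.*

*Proof.* The first claim follows from (10) and (L). Note also that (12) implies $\operatorname{Av}(\varepsilon)\to0$.

In case (a), Lemma 4 gives $\operatorname{Av}(|x|)=O_P(1)$. Splitting according to whether $\varepsilon>\delta$, we get $\operatorname{Av}(\varepsilon(1+|x|))\to0$. Now sum (10) and apply (M) to the increments of $|x_k|^2$.

We prove case (b) by induction from the bottom of the cascade. By Lemma 4, $\operatorname{Av}(|x|\theta^2)=O_P(1)$.

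*Step 1: the walk is usually far out and near the ray.* Put $r_k=\langle x_k,u\rangle$. By (2) and (9),
$$r_{k+1}\ge r_k+\langle\xi_{k+1},u\rangle-\varepsilon_k\zeta_{k+1}.$$
Let $\varphi(s)=\log(1+e^s)$ and $\psi(s)=\mathrm E\varphi(s+\langle\xi,u\rangle)-\varphi(s)$. The function $\psi$ is continuous and positive, since $\langle\xi,u\rangle$ is centred and nondegenerate. We have
$$\mathrm E_k\varphi(r_{k+1})-\varphi(r_k)\ge\psi(r_k)-K\varepsilon_k.$$
As $\varphi(r_N)-\varphi(r_0)=O_P(\sqrt N)$, fact (M) gives $\operatorname{Av}(\psi(r))\to0$. Hence $\operatorname{Av}(\mathbf 1_{\{|x|\le a\}})\to0$ for every $a$. Together with $\operatorname{Av}(|x|\theta^2)=O_P(1)$, this gives $\operatorname{Av}(\mathbf 1_{\{\theta>\delta\}})\to0$ for every $\delta>0$.

*Step 2: large angles carry no weight.* Fix $\delta\in(0,1)$; constants in this step may depend on it. Put
$$h_k=|x_k|\cos\delta-r_k,\qquad D=h_{k+1}-h_k.$$
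Then $|D|\le K\zeta_{k+1}$. By Step 1, $\operatorname{Av}(\mathbf 1_{\{h>-a\}})\to0$ for every $a$.

If $h_k>0$, then $\theta_k>\delta$, and (11) gives $\mathrm E_kD\le-c+K/|x_k|+K\varepsilon_k$. Use $h_k\le2|x_k|$ and the elementary inequality
$$(h+D)_+^2\le h_+^2+2h_+D+D^2\mathbf 1_{\{h+|D|>0\}}.$$
For some $\delta'>0$ they yield
$$\mathrm E_k(h_{k+1})_+^2\le(h_k)_+^2-c(h_k)_++K|x_k|\mathbf 1_{\{\varepsilon_k>\delta'\}}+\omega(h_k),$$
where $\omega(s)=K\,\mathrm E[\zeta^2;K\zeta>-s]$. This function is bounded and tends to 0 as $s\to-\infty$, so $\operatorname{Av}(\omega(h))\to0$. Also $(h_0)_+=o_P(\sqrt N)$ by (b).

Fact (L) now gives $\max(h_k)_+=o_P(\sqrt N)$ and $\operatorname{Av}(h_+)\to0$. We have $h\ge c|x|$ when $\theta>2\delta$, and $\delta$ is arbitrary. Therefore
$$\max|x_k|\theta_k=o_P(\sqrt N),\qquad \operatorname{Av}\big((1+|x|)\mathbf 1_{\{\theta>\delta\}}\big)\to0\quad\text{for all }\delta>0.\tag{13}$$

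*Step 3: the children.* For a child $\gamma$ of $\beta$ we have $|x^\gamma|\le|x'|\le|x|\min\{1,\theta\}$ and $\varepsilon^\gamma=\varepsilon+K\theta$. In particular,
$$\operatorname{Av}(\varepsilon^\gamma|x^\gamma|)\le\operatorname{Av}(\varepsilon|x|)+K\operatorname{Av}(|x|\theta^2)=O_P(1).$$
By (13), $\gamma$ satisfies the rest of (12), and $\max|x_k^\gamma|=o_P(\sqrt N)$. So case (a) or the induction hypothesis applies to each child. Since $g'(x')=\sum_\gamma g_\gamma(x^\gamma)$, we obtain from (8) that
$$\operatorname{Av}(2g'(x'))\to\sum_\gamma\big(\mathrm E|\xi^\gamma|^2-A_\gamma\big)=\mathrm E|\xi'|^2-2\kappa_\beta.\tag{14}$$

*Step 4: the transversal balance.* Put $\bar\Delta(x)=\mathrm E\,\Delta(x,\xi)$ and
$$e(x)=\mathrm E\big[\,|(x+\xi)'|^2-|x'+\xi'|^2+4\Delta(x,\xi)\big].$$
By (5) and (6), the integrand is at most $K\zeta^2(\theta+|x|\theta^2)$ in absolute value. We claim that
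$$e(x)=o(1+|x|\theta^2)\quad\text{as }|x|\to\infty\text{ and }\theta\to0.$$

Along a sequence on which $|x'|$ is bounded, the bound just given tends to 0. So we may assume that $t=|x'|\to\infty$ and $x'/t\to v$. Put $r=\langle x,u\rangle$, fix $\xi$, and apply Lemma 2(ii) with $V=M'$. Since $Q$ is 2-homogeneous,
$$\frac r{t^2}\big(|(x+\xi)'|^2-|x'+\xi'|^2\big)\to-4Q(0,v).$$
On the other hand, $(r/t^2)\Delta(x,\xi)\to Q(0,v)$. As $t^2/r\sim|x|\theta^2$, the claim follows by dominated convergence.

The claim, the bound $|e|\le K(1+|x|)$, Step 1 and (13) together give $\operatorname{Av}(|e(x)|)\to0$. Now
$$\mathrm E_k|x'_{k+1}|^2-|x_k'|^2=\mathrm E|\xi'|^2-2g'(x_k')-4\bar\Delta(x_k)+e(x_k)+O\big(\varepsilon_k(1+|x_k'|)\big).$$
The average of the last term tends to 0, because $\varepsilon|x'|\le\delta\varepsilon|x|+K|x|\mathbf 1_{\{\theta>\delta\}}$. The average of the left-hand side tends to 0 by (M) and (13). Hence (14) gives $\operatorname{Av}(4\bar\Delta(x))\to2\kappa_\beta$. Finally, by (7),
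$$\operatorname{Av}(2g(x))\to\big(\mathrm E|\xi'|^2-2\kappa_\beta\big)+\kappa_\beta=\mathrm E|\xi|^2-\sigma_\beta^2-\kappa_\beta.\qquad∎$$

### 4. Limit theorems on tree space

For $1\le j\le m-3$, let $C_j$ be the product of the $C_\alpha$ over the parents $\alpha$ of depth $j-1$. It may be a single point. The *coordinates of level $j$* are
$$P_j(S_k)=\big((y^\alpha_{k,H})_\alpha,\ (|x_k^\beta|)_\beta\big)\in C_j,$$
where $\alpha$ runs over these parents and $\beta$ over the critical nodes of depth $j$. Let $\Sigma_j$ be the covariance matrix of the corresponding centred vector
$$\big((\eta_H^\alpha)_\alpha,\ (\langle\xi^\beta,u_\beta\rangle)_\beta\big).\tag{15}$$
Let $P_\infty(S_k)$ be the collection of the $x_k^\beta$ over all sticky nodes. When all the numbers $\theta_k^\alpha$ are small, these coordinates together determine $\vec X_k$.

Given positive numbers $r_\alpha$ for the critical nodes of depth $j-1$, define on $C_j$
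$$U_1(y)=q_o(y)+\frac{|y|^2}4,\qquad U_j(y)=\sum_\alpha\frac{q_\alpha(y_\alpha)}{r_\alpha}\quad(j\ge2).$$
Here $y_\alpha$ is the $C_\alpha$-component of $y$. Consider the equation
$$\mathrm dY=\mathrm dB-\nabla U_j(Y)\,\mathrm dt+\sum_\beta u_\beta\Big(\frac{\kappa_\beta}{2Y_\beta}\,\mathrm dt+\mathrm dL_\beta\Big).\tag{16}$$
The process $B$ is a Brownian motion with covariance $\Sigma_j$, and $L_\beta$ is continuous, nondecreasing, and grows only when $Y_\beta=0$.

**Remark 1.** We interpret (16) as $\mathrm dY+\partial\Psi(Y)\,\mathrm dt\ni \mathrm dB$, where $\Psi=U_j-\frac12\sum\kappa_\beta\log y_\beta$ on $C_j$ and $\Psi=\infty$ elsewhere. Cépa [7] proved that such an inclusion has a unique strong solution whenever $\Psi$ is convex and lower semicontinuous, its domain has nonempty interior, and the starting point lies in the closure of the domain.

Our $\Psi$ is strongly convex. So two solutions with the same $B$ approach each other exponentially fast, at a rate depending only on the $r_\alpha$, and Itô's formula bounds their second moments. Consequently there is a unique stationary law. It depends continuously on the $r_\alpha$, and every solution converges to it in distribution.

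By the support assumption, every coordinate of $B$ has positive variance. The occupation time formula then shows that every one-dimensional marginal of the stationary law has a density. In particular, $Y_\beta>0$ almost surely under this law.

**Theorem 1.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathcal T_m$ with finite variance, and suppose that their barycenter $b$ is an interior point of their support. Put $S_n=n\log_b\vec X_n$. Then $\theta_n^\alpha\to0$ in probability for every parent $\alpha$, and*
$$\Big(\big(n^{-2^{-j}}P_j(S_n)\big)_{1\le j\le m-3},\ P_\infty(S_n)\Big)\xrightarrow{D}(Y_1,\dots,Y_{m-3},W).$$
*The limit is described as follows.*

(i) *$Y_1$ has the stationary law of* (16) *with $j=1$.*

(ii) *Given $Y_1,\dots,Y_{j-1}$, the vector $Y_j$ has the stationary law of* (16)*, with $r_\alpha$ equal to the coordinate of $Y_{j-1}$ indexed by the critical node $\alpha$.*

(iii) *$W$ is independent of $(Y_j)$. It has the stationary law of Proposition 1 for the step $(\xi^\beta)_{\beta\text{ sticky}}$.*

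*Proof.* Put $N_j=n^{2^{1-j}}$, so that $N_1=n$ and $N_{j+1}=\sqrt{N_j}$. Write $Y_j^n=N_j^{-1/2}P_j(S_n)$. Let $I_j(T)$ be the window from $n-\lfloor TN_j\rfloor$ to $n$. Here $T>0$ is arbitrary if $j\ge2$, and $0<T<1$ if $j=1$. We prove the following statements by induction on $j$.

**$(\mathrm A_j)$** On every window $I_j(T)$, we have $\max|y_k^\alpha|=O_P(\sqrt{N_j})$ for the parents of depth $j-1$, and $\max\theta_k^\alpha=O_P(N_j^{-1/2})$ for all parents of depth less than $j$.

**$(\mathrm B_j)$** $(Y_1^n,\dots,Y_j^n)\xrightarrow{D}(Y_1,\dots,Y_j)$. Moreover, $N_j^{-1/2}P_j(S_k)-Y_j^n\to0$ in probability, uniformly on any window of length $o(N_j)$ ending at $n$.

The CAT(0) inequality and the variance inequality give, as in [21],
$$\mathrm E_k|S_{k+1}|^2\le|S_k|^2+\mathrm E\,d^2(X,b).$$
Hence $\mathrm E|S_k|^2\le Kk$, and $(\mathrm A_1)$ follows from (L).

*Step 1: consequences of $(\mathrm A_j)$.* Let $\beta$ have depth $j$, and write $N=N_j$. Fix $T<T'$, and let $k_*$ be the first time in $I_j(T')$.

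Suppose first that $\beta$ is critical. Let $F(x)$ be the squared distance from $x$ to the ray through $u_\beta$. It is comparable to $|x|^2\theta^2$, so $F\le K|x|g$. If $p$ is the point of the ray nearest to $x$, then (2) gives
$$d^2(x+\xi,p)\le F(x)+2\langle x,\xi\rangle-2\langle p,\xi\rangle+|\xi|^2.$$
Therefore
$$\mathrm E_kF(x_{k+1})\le F(x_k)-2g(x_k)+K(1+\varepsilon_k|x_k|).\tag{17}$$

For $\Lambda\geq 1$, let $\tau$ be the first $k\ge k_*$ with $|x_k|>\Lambda\sqrt N$ or $\varepsilon_k>\Lambda/\sqrt N$. The numbers $f_k=\mathrm E[F(x_k);\tau>k]$ satisfy
$$f_{k_*}\le\Lambda^2N,\qquad f_{k+1}\le\Big(1-\frac c{\Lambda\sqrt N}\Big)f_k+K\Lambda^2.$$
Thus $f_k\le K\Lambda^3\sqrt N$ on $I_j(T)$ for large $n$. By $(\mathrm A_j)$, $\mathrm P(\tau\le n)$ is small when $\Lambda$ is large. Hence
$$\lim_{s\to\infty}\limsup_n\max_{k\in I_j(T)}\mathrm P\big(F(x_k)>s\sqrt{N}\big)=0.\tag{18}$$

Suppose next that $\beta$ is sticky. We argue as for a Lindley process. By (11), there are $a,c>0$ such that, with probability tending to 1, the drift of $|x_k|$ is at most $-2c$ at all times in $I_j(T')$ at which $|x_k|>a$. Let $\mathcal M$ be the martingale part of $|x_k|$. Decomposing at the last visit to $[0,a]$, if there is one, gives
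$$|x_k|\le\max\{a,\ |x_{k_*}|-c(k-k_*)\}+K+\max_{k_*\le l\le k}\big(\mathcal M_k-\mathcal M_l-c(k-l)\big).$$
For $k\in I_j(T)$ the first term equals $a$ with probability tending to 1. Apply Doob's inequality on dyadic ranges of $k-l$. It shows that the last term exceeds $s$ with probability at most $\sum_iK2^i/(s+c2^{i-1})^2\le K/s$. Hence
$$\lim_{s\to\infty}\limsup_n\max_{k\in I_j(T)}\mathrm P(|x_k|>s)=0.\tag{19}$$

*Step 2: $(\mathrm A_j)$ and $(\mathrm B_j)$ imply $(\mathrm A_{j+1})$.* For each $T$ and large $n$ we have $I_{j+1}(T)\subset I_j(1/2)$. Let $\beta$ be critical of depth $j$. By (18), $F(x^\beta_k)/N_{j+1}$ is tight at the first time of $I_{j+1}(T)$, with asymptotic bounds that do not depend on $T$.

By (17) and (L), $\max F(x_k^\beta)=O_P(N_{j+1})$ on this window. Since $|y^\beta|^2\le F(x^\beta)$, the first bound in $(\mathrm A_{j+1})$ follows.

By $(\mathrm B_j)$, $|x_k^\beta|/N_{j+1}$ is asymptotically constant on the window, and its limit is almost surely positive by Remark 1. Therefore
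$$\theta_k^\beta\le K\sqrt{F(x_k^\beta)}\big/|x_k^\beta|=O_P(N_{j+1}^{-1/2})$$
uniformly on the window. The parents of smaller depth are covered by $(\mathrm A_j)$.

*Step 3: approximate equations at level $j$.* Assume $(\mathrm A_i)$ for $i\le j$ and $(\mathrm B_i)$ for $i<j$. Put $N=N_j$, $k_0=n-\lfloor TN\rfloor$, and
$$Z^n(t)=N^{-1/2}P_j(S_{k_0+\lfloor Nt\rfloor}),\qquad 0\le t\le T.$$
Let $B^n$ be the random walk with steps (15), started from 0 at time $k_0$ and rescaled in the same way. By $(\mathrm A_j)$, every node of depth $j$ satisfies (12) on the window from $k_0$ to $k_0+\lfloor Nt\rfloor$. By (18), every critical one also satisfies condition (b) of Proposition 2.

Fix a parent $\alpha$ of depth $j-1$. Put $r_k^\alpha=k$ if $\alpha=o$, and $r_k^\alpha=\langle x_k^\alpha,u_\alpha\rangle$ otherwise. In the latter case, Step 2 shows that $r_k^\alpha/N$ differs from the $\alpha$-coordinate of $Y^n_{j-1}$ by $o_P(1)$, uniformly on the window.

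If $\alpha=o$, then $y_{k+1}^\alpha$ is the point $y^+$ of Lemma 2 with $r=r_k^\alpha$. Otherwise it is within $\varepsilon_k^\alpha\zeta_{k+1}$ of the $M'_\alpha$-component of that point, and $\max\varepsilon_k^\alpha=O_P(1/N)$ by $(\mathrm A_{j-1})$. For the Euclidean factor and each critical child $\beta$, define
$$D^H_{k+1}=\sqrt N\big(y^\alpha_{k+1,H}-y^\alpha_{k,H}-\eta^\alpha_{k+1,H}\big),\qquad D^\beta_{k+1}=|x^\beta_{k+1}|^2-|x_k^\beta+\xi^\beta_{k+1}|^2.$$
By $(\mathrm A_j)$, Lemma 2(i) and (5), both are bounded by $\tilde f_k\zeta_{k+1}^2$ with $\max\tilde f_k=O_P(1)$.

Call the time $k$ *good* if
$$|y_k^\alpha|\le\Lambda\sqrt N,\qquad \Lambda^{-1}\le r_k^\alpha/N\le\Lambda,\qquad\varepsilon_k^\alpha\le\Lambda/N,\qquad d(y_k^\alpha,C_\alpha)\le N^{1/3}.$$
For large $\Lambda$, the first three conditions hold throughout the window with probability close to 1. The last fails for a fraction $o_P(1)$ of the times. Indeed,
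$$d^2(y^\alpha,C_\alpha)\le K|y^\alpha|\sum_{\beta\text{ child of }\alpha} g_\beta(x^\beta),$$
and the sum has average $O_P(1)$ by Proposition 2.

Any sequence of good states has a subsequence along which $r_k^\alpha/N$ converges and $y_k^\alpha/\sqrt N$ converges to a point of $C_\alpha$. Apply Lemma 2(ii) with $t=\sqrt N$. The required derivatives exist by Lemma 1(iii), and the additional error $\varepsilon_k^\alpha\zeta_{k+1}$ contributes $O(N^{-1/2}\zeta_{k+1}^2)$. By dominated convergence, uniformly over good times,
$$\mathrm E_kD^H_{k+1}=-\frac N{r_k^\alpha}\nabla_Hq_\alpha(z)+o(1),\qquad \mathrm E_kD^\beta_{k+1}=-\frac{2N}{r_k^\alpha}\,z_\beta\,\partial_\beta q_\alpha(z)+o(1),$$
where $z$ is the $C_\alpha$-component of $N^{-1/2}P_j(S_k)$. By (M), we may replace the $D$'s by their conditional means in sums.

For a critical child $\beta$, write
$$|x_k+\xi_{k+1}|^2-|x_k|^2=2|x_k|\langle u_\beta,\xi_{k+1}\rangle+|\xi_{k+1}|^2+2\tilde D_{k+1}.$$
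Here $|\tilde D_{k+1}|\le|x_k|\theta_k\zeta_{k+1}$ and $\mathrm E_k\tilde D_{k+1}=-g(x_k)$. Proposition 2 shows that (M) applies to $\tilde D$. It also gives the limit of $N^{-1}\sum2g(x_k)$ up to each time $t$, and this convergence is uniform in $t$ by monotonicity.

Put $U^n(t,z)=\sum_\alpha Nq_\alpha(z_\alpha)/r^\alpha_{k_0+\lfloor Nt\rfloor}$. We have shown that, uniformly on $[0,T]$,
$$\begin{aligned}Z_H^n(t)&=Z_H^n(0)+B_H^n(t)-\int_0^t\nabla_HU^n(s,Z^n)\,\mathrm ds+o_P(1),\\ Z_\beta^n(t)^2&=Z_\beta^n(0)^2+2\int_0^tZ_\beta^n(s-)\,\mathrm dB_\beta^n+A_\beta t-2\int_0^tZ_\beta^n\,\partial_\beta U^n(s,Z^n)\,\mathrm ds+o_P(1).\end{aligned}\tag{20}$$

*Step 4: proof of $(\mathrm B_j)$.* All the integrands in (20) are uniformly $O_P(1)$, and the largest jump of $B^n$ tends to 0. So the right-hand sides are tight with continuous limit points [12, VI.4.13], and the same holds for $Z^n$. This proves the second assertion of $(\mathrm B_j)$.

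Let $V^n=(N_i^{-1/2}P_i(S_{k_0}))_{i<j}$. It differs from $(Y_1^n,\dots,Y_{j-1}^n)$ by $o_P(1)$. Take a subsequential limit $(V,Z,B)$ of $(V^n,Z^n,B^n)$. Then $B$ is a Brownian motion with covariance $\Sigma_j$ for the filtration generated by the triple. The martingales $B^n$ have bounded expected quadratic variation, so the stochastic integrals converge jointly [14, Theorem 2.2].

Thus $Z$ satisfies (20) without the error terms. The limiting potential is $U=U_j$ if $j\ge2$, with the $r_\alpha$ read from $V$. If $j=1$, it is $U(t,z)=q_o(z)/(1-T+t)$.

For $\delta>0$, Itô's formula for $f=(Z_\beta^2+\delta)^{1/2}$ gives
$$\mathrm df=\frac{Z_\beta}f\,(\mathrm dB_\beta-\partial_\beta U\,\mathrm dt)+\Big(\frac{\kappa_\beta}{2f}+\frac{\sigma_\beta^2\delta}{2f^3}\Big)\mathrm dt.$$
The integral of the last term stays bounded in probability as $\delta\downarrow0$, because the other terms do. Its integrand is nonnegative, and at least $\sigma_\beta^2/(2\sqrt\delta)$ when $Z_\beta=0$. So $Z_\beta$ spends zero time at 0.

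Let $\delta\downarrow0$. The first term converges to $\mathrm dB_\beta-\partial_\beta U\,\mathrm dt$. The integral of $\kappa_\beta/(2f)$ increases to that of $\kappa_\beta/(2Z_\beta)$, which is therefore finite. The remaining integral converges uniformly in probability to a continuous nondecreasing process, which is constant while $Z_\beta>0$. Hence $Z$ solves (16) with potential $U$.

Suppose that $j\ge2$. By Step 2, $Z(0)$ is tight uniformly in $T$. The law of $V$ does not depend on $T$, and $B$ is independent of $(V,Z(0))$. By the contraction in Remark 1, the law of $(V,Z(T))$ tends to that of $(Y_1,\dots,Y_j)$ as $T\to\infty$. Every subsequential limit of $(Y_1^n,\dots,Y_j^n)$ can be represented as $(V,Z(T))$ for every $T$. This proves $(\mathrm B_j)$.

If $j=1$, put $Y(\tau)=e^{-\tau/2}Z(e^\tau-1+T)$ for $\log(1-T)\le\tau\le0$. Since $q_o$ is 2-homogeneous, $Y$ solves (16) with potential $q_o+|y|^2/4$. Its initial value has second moment at most $K$, because $\mathrm E|S_k|^2\le Kk$. Let $T\uparrow1$ and conclude in the same way.

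The induction is complete. The statements $(\mathrm A_j)$, $j\le m-2$, show that $\theta_n^\alpha\to0$ for all parents.

*Step 5: the sticky coordinates.* Fix $l$, and let $\Phi_l$ be the map of Proposition 1 built from $X_{n-l+1},\dots,X_n$. On these last $l$ steps, all the $\varepsilon_k^\beta$ tend to 0 in probability. By (2) and (9),
$$d\big(P_\infty(S_n),\ \Phi_l(P_\infty(S_{n-l}))\big)\to0.$$
By (19), $P_\infty(S_{n-l})$ is tight, with asymptotic bounds independent of $l$. So Proposition 1 allows us to replace $P_\infty(S_n)$ by $\Phi_l(0)$, with an error that vanishes in probability as first $n\to\infty$ and then $l\to\infty$.

By $(\mathrm B_j)$, we may evaluate the other coordinates at time $n-l$. They are then independent of $\Phi_l(0)$, whose law tends to that of $W$. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, $\sqrt n\log_b\vec X_n\xrightarrow{D}Y_1\in C_o\subset T_b$. If $b$ is the star tree, exactly one of the following holds.*

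(i) *$X$ is sticky, and $n\vec X_n$ converges in distribution to the unique solution in law of $W\overset{D}{=}W+X$, with $W$ and $X$ independent.*

(ii) *$X$ is critical with direction $u$, and*
$$\sqrt n\,\vec X_n\xrightarrow{D}\sigma\chi u.$$
*Here $\chi$ has the chi distribution with $1+\kappa/\sigma^2$ degrees of freedom, and $\sigma^2,\kappa$ are given by* (8).

*Proof.* The first claim holds because the sticky coordinates are tight and the angles tend to 0. If $b=0$, then $T_b=\mathcal T_m$, $q_o=0$, and the root has one child. In the critical case, the stationary density of (16) on $(0,\infty)$ is proportional to $y^{\kappa/\sigma^2}e^{-y^2/(2\sigma^2)}$. ∎

For $m=4$ we have $\kappa=0$, and (ii) is the half-normal law of [4]. We now show that the cascade can have the largest possible depth. For $1\le j\le m-3$, let $e_j$ be the split with side $\{1,\dots,j+1\}$.

**Theorem 2.** *For every $m\ge4$ there is a distribution on $\mathcal T_m$ with full support, finite variance, and the star tree as barycenter, which has the following properties. With probability tending to 1, $\vec X_n$ is a binary tree with splits $e_1,\dots,e_{m-3}$. Their lengths $\ell_{n,j}$ satisfy*
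$$\big(n^{1-2^{-j}}\ell_{n,j}\big)_{j}\xrightarrow{D}(Y_j)_j,\qquad Y_0=1,\quad Y_j=s_j\sqrt{Y_{j-1}}\,\chi_j.$$
*The $s_j$ are positive constants, and the $\chi_j$ are independent chi variables with*
$$\delta_j=\frac1{\sigma_j^2}\sum_{i\ge j}2^{j-i}\sigma_i^2$$
*degrees of freedom, where $\sigma_j^2>0$ is the variance in* (8) *at depth $j$.*

*Proof.* Let $u$ be the unit tree with the single split $e_1$. Then $\mathcal T_m'=\mathcal T_{m-1}$, with leaves 1 and 2 merged and with $\mathcal T_3$ a point. In this smaller space $e_2$ plays the role of $e_1$, and so on.

We claim that finitely many atoms can be added to any finite measure with finite second moment so that, at every stage $j$, the function $g$ is nonnegative and vanishes at $e_j$. There is nothing to prove on $\mathcal T_3$.

For the induction step, apply the claim to the image of the measure under the surjection $x\mapsto x'$, and lift the new atoms. Then add an atom at $u$ or at an antipode of $u$, so that $\langle\cdot,u\rangle$ has integral zero. This changes the image measure only at the origin, so it does not affect the later stages. Identity (7) now holds and gives $g\ge0$. This proves the claim.

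Start from a measure with full support, add the atoms, and normalize. Since $\mathrm E\,d^2(x,X)-\mathrm E|X|^2=|x|^2+2g(x)$, the barycenter is 0. The cascade is a chain of $m-3$ critical nodes, with no Euclidean factors and no sticky nodes.

By Theorem 1 all angles tend to 0. So $\vec X_n$ has the stated splits with probability tending to 1, and $n\ell_{n,j}/P_j(S_n)\to1$ in probability.

Each equation (16) is one-dimensional, with $U_j(y)=c_jy^2/Y_{j-1}$ for some $c_j>0$. Its stationary density is proportional to
$$y^{\kappa_j/\sigma_j^2}\exp\Big(-\frac{2c_jy^2}{\sigma_j^2Y_{j-1}}\Big).$$
This gives $s_j=\sigma_j/(2\sqrt{c_j})$ and $\delta_j=A_j/\sigma_j^2$. Finally, (8) reads $A_j=\sigma_j^2+A_{j+1}/2$, with $A_{m-2}=0$. ∎

In this construction we may add equal masses at $u$ and at a unit antipode of $u$ before normalizing. This preserves the cascade and increases $\sigma_1^2$ relative to the other variances. For $m\ge5$ the number $\delta_1$ therefore ranges over an interval, so fractional degrees of freedom do occur.

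The support assumption cannot simply be removed from Theorem 1. For the lattice walk on the tripod in [4], the sequence $n\vec X_n$ is periodic and has no limit law. The assumption was used only in Lemma 4, in Proposition 1, and to make variances positive. If every factor of depth 1 satisfies $g_\beta(x)\ge c|x|$, the proof gives the convergence of $\sqrt n\log_b\vec X_n$ and the tightness of the sticky coordinates under finite variance alone. Under that condition it also covers algorithm (1) run on a finite data set. Critical distributions which fail the support assumption are not treated here.
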